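\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,dsfont}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newenvironment{exi}[1]{\par\medskip\noindent\textbf{Example #1}\ \itshape}{\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathds 1\{#1\}}
\newcommand{\convL}{\stackrel{d}{\longrightarrow}}

\title{Can a Pre-test Lower Worst-Case Coverage\\ under Misspecification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

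\begin{document}
\maketitle

\begin{abstract}
A confidence interval reported only after a two-sided convex specification test has been passed is known to be conservative when the model is exactly right. What if it is slightly wrong? We show that over a local Kullback--Leibler neighborhood of any radius, such a pre-test never lowers worst-case asymptotic coverage. Confidence regions that are uniformly valid on the neighborhood thus remain so after pre-testing. This follows from an extension of the Gaussian correlation inequality to nonzero means. We characterize the neighborhoods that give this guarantee at every scale. We also show that an $F$ pre-test preserves coverage for all violations in a given direction if and only if adjusting the estimator for the tested statistics does not raise its standardized bias. Every other omnibus test in our class preserves coverage in strictly fewer designs.
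\end{abstract}

\section{Introduction}

Before reporting an estimate, applied researchers usually check an implication of their identifying assumption: flat pre-trends in a difference-in-differences (DID) design, balanced covariates in an experiment, overidentifying restrictions in GMM. Readers therefore see confidence intervals (CIs) that have survived a test. \citet{dcdh}, hereafter dCDH, show that if the identifying assumption is exactly true, this selection cannot reduce coverage. Their result applies to every test whose acceptance region is convex and symmetric around the origin, a class that includes $F$-tests, sup-$t$ tests and any combination of them.

\medskip
However, one runs a test because the assumption may be false. A central lesson of the literature on model selection is that a guarantee at the exact null can be misleading, and that procedures should be judged by their worst case over violations too small to be detected with certainty \citep{leeb}. We show that the conclusion of dCDH meets this stricter standard, when violations are measured by their statistical distance to the model.

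\medskip
To fix ideas, let $\widehat\beta$ estimate a parameter $\beta_0$, and let $\widehat\theta$ collect the statistics being tested, for instance pre-trend coefficients. Under a local violation, the standardized versions of $\widehat\beta-\beta_0$ and $\widehat\theta$ converge to a vector $(Z_1,Z_2)\sim\N(\mu,\Sigma)$, where $\mu=(\mu_1,\mu_2)$ contains the two standardized biases. The confidence region covers $\beta_0$ if $Z_1\in C$, and the test is passed if $Z_2\in A$, for two symmetric convex sets $C$ and $A$. The unconditional and conditional coverage rates are
\[
\UC(\mu):=P(Z_1\in C),\qquad \CC(\mu):=P(Z_1\in C\mid Z_2\in A).
\]
The result of dCDH is that $\CC(0)\ge \UC(0)$. Away from zero, the ranking can be reversed. In one of their examples, UC is 50\% and CC is 33\%.

\subsubsection*{Results over a neighborhood of the model}

The size of a violation is measured by $\lambda(\mu):=\mu'\Sigma^{-1}\mu$. Asymptotically, this is twice the smallest Kullback--Leibler (KL) divergence between the distribution of the sample and its distribution under the model that can generate the biases $\mu$. Our main result is that for every radius $m\ge 0$,
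\begin{equation}\label{eq:intro1}
\min_{\lambda(\mu)\le m^2}\CC(\mu)\ \ge\ \min_{\lambda(\mu)\le m^2}\UC(\mu).
\end{equation}
This holds in any dimension, for any correlation between $\widehat\beta$ and $\widehat\theta$, and with no restriction linking their biases. For instance, $\widehat\beta$ plus or minus $2.65$ standard errors is a 95\% CI uniformly over $\lambda\le 1$. By \eqref{eq:intro1}, it remains so conditional on any battery of tests in our class, and the reader does not need to know which battery was used.

\medskip
Behind \eqref{eq:intro1} lies an inequality that, to our knowledge, is new. Let $\gamma_\mu$ denote the $\N(\mu,I_d)$ distribution. For all symmetric convex sets $K,L\subset\R^d$ and all $\mu\in\R^d$,
\begin{equation}\label{eq:intro2}
\gamma_\mu(K\cap L)\ \ge\ \gamma_\mu(L)\,\min_{\|\nu\|\le\|\mu\|}\gamma_\nu(K).
\end{equation}
The case $\mu=0$ is the Gaussian correlation inequality of \citet{royen}. We also determine which other sets of violations satisfy \eqref{eq:intro1} at every scale. They are those over which no regression adjustment of $\widehat\beta$ for $\widehat\theta$ has a larger worst-case standardized bias than $\widehat\beta$.

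\subsubsection*{Results for a given violation}

We then compare CC and UC at the same $\mu$. One always has $\CC\ge e^{-3\lambda^2/8}\,\UC$. Hence the loss from pre-testing is at most of order $\lambda^2$, whereas the loss from the bias itself is typically of order $\lambda$.

\medskip
For violations of arbitrary size, we obtain an exact criterion. After an $F$-test, the conditional coverage of a Wald region is at least the smaller of two unconditional rates: that of $\widehat\beta$, and that of the estimator that adjusts $\widehat\beta$ for $\widehat\theta$. As a result, $\CC(t\mu)\ge\UC(t\mu)$ for all $t$ if and only if this adjustment does not raise the standardized bias. The criterion is necessary for every test with a bounded acceptance region, and it is sufficient only for $F$-tests. dCDH ask which specification test is best for preserving coverage. Among omnibus tests, and by the global criterion that they use, the answer is the $F$-test.

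\subsubsection*{Related literature and outline of the paper}

The closest work is dCDH. Under the alternative, they prove that $\CC\ge\UC$ for some tests in an unspecified neighborhood of $\mu=0$, which depends on $\Sigma$. They also prove it globally for an $F$-test and a scalar parameter, under an exact linear restriction on the biases, and they explore departures from that restriction numerically. \citet{roth} documents the distortions that pre-trend tests can create.

\medskip
Neighborhoods defined by a statistical distance are studied by \citet{ags}, \citet{ak} and \citet{bw}. The bias-aware intervals of \citet{ak} and \citet{rr} come with unconditional guarantees. Other papers obtain conditional guarantees by changing the procedure. \citet{mh} build a test and a CI for DID under an extrapolation assumption. \citet{sv} advocate the regression-adjusted estimator, which is asymptotically independent of the pre-test. We keep the researcher's estimator and test, and the adjusted estimator only enters as a benchmark.

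\medskip
In probability, \citet{nt} extend Royen's inequality to log-concave functions with barycenter zero, and to convex sets with a common barycenter, which settles a problem of \citet{sw}. \citet{courtade} and \citet{ammari} give tilted and barycenter-corrected versions, and \citet{ag} also use exponential tilting to handle the centering constraint. Under $\gamma_\mu$, two symmetric sets have different barycenters in general, and they can be negatively correlated. The inequality of \citet{nt} is the main external input of our proof, so we do not reprove Royen's theorem. What we add is a fixed-point argument that matches the barycenters, and a duality argument that converts the cost of doing so into an equivalent bias. Finally, \citet{cordero} studies correlation with a ball under a centered Gaussian measure, whereas Corollary \ref{cor:ball} below allows any mean.

\medskip
Section \ref{sec:unif} considers worst-case coverage. Section \ref{sec:point} considers a given violation and the choice of the test. Section \ref{sec:conclu} concludes, and the appendix contains the proofs.

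\section{Results over a neighborhood of the model}\label{sec:unif}

\subsection{Set-up and examples}

Let $\beta_0\in\R^p$ and $\widehat\theta\in\R^q$. With $n$ observations, the data generating process (DGP) belongs to a set $\mathcal P_n$, and $\beta_0$ may depend on the DGP. The following is a uniform version of the local-alternative assumption of dCDH.

\begin{hyp}\label{hyp}
There are a nonempty compact set $\M\subset\R^{p+q}$ and maps $\mu^n:\mathcal P_n\to\M$ such that every point of $\M$ is the limit of $\mu^n(P_n)$ for some $P_n\in\mathcal P_n$. Along any subsequence of DGPs with $\mu^n(P_n)\to\mu$:
\begin{enumerate}
\item For a positive definite matrix $\Sigma$ that does not depend on the subsequence,
\[
\left(\widehat\Sigma_\beta^{-1/2}(\widehat\beta-\beta_0),\ \widehat\Sigma_\theta^{-1/2}\widehat\theta\right)\convL (Z_1,Z_2)\sim\N(\mu,\Sigma),\qquad
\Sigma=\begin{pmatrix}I_p&R\\R'&I_q\end{pmatrix}.
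\]
\item The pre-test is passed on the event $S_n:=\{T_{j,n}\le q_{j,n},\ j=1,\dots,J\}$, where $T_{j,n}=T_j(\widehat\Sigma_\theta^{-1/2}\widehat\theta)+o_P(1)$ and $q_{j,n}=q_j+o_P(1)$ with $q_j>0$. Each $T_j:\R^q\to\R$ is convex and even, with $T_j(0)=0$.
\end{enumerate}
\end{hyp}

Taking the variance of $Z_2$ to be $I_q$ is a normalization, since a linear map can be absorbed in the $T_j$. Let $\K_d$ be the class of closed convex subsets of $\R^d$ that are symmetric around the origin and have nonempty interior. The limiting acceptance region $A:=\{z:T_j(z)\le q_j\ \forall j\}$ belongs to $\K_q$. For an $F$-test it is a ball, by which we always mean a Euclidean ball centered at zero. We consider confidence regions
\[
\CR:=\{b\in\R^p:\widehat\Sigma_\beta^{-1/2}(\widehat\beta-b)\in C\},\qquad C\in\K_p .
\]
A Wald region corresponds to a ball $C$. Sup-$t$ bands and CIs for a linear combination of $\beta_0$ are also covered.

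\medskip
We define $\CC(\mu)$, $\UC(\mu)$ and $\lambda(\mu)$ as in the introduction, for all $\mu\in\R^{p+q}$, and we let
\[
\M_m:=\{\mu:\lambda(\mu)\le m^2\}.
\]
For $K\in\K_d$, we write $G_K(\nu):=\gamma_\nu(K)$. Thus $\UC(\mu)=G_C(\mu_1)$, and the test is passed with probability $G_A(\mu_2)$.

\begin{exi}{DID: set-up.}
Let $\widehat\beta$ and $\widehat\theta$ be the post- and pre-treatment event-study coefficients. As in dCDH, start from an i.i.d.\ sample with parallel trends and finite second moments. Then shift the treated group's untreated outcome by $\delta_t/\sqrt n$ at each date $t$ other than the reference date. This translates $(\widehat\beta-\beta_0,\widehat\theta)$ by $\delta/\sqrt n$ and does not affect the variance estimators. Hence, if the asymptotic variance $\Omega$ of the coefficients is nonsingular, Assumption \ref{hyp} holds for $F$- and sup-$t$ tests when $\delta$ ranges over a compact set. Here $\lambda=\delta'\Omega^{-1}\delta$. It is the noncentrality of the joint test of parallel trends at all dates, which one could run if $\beta_0$ were known.
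\end{exi}

\begin{exi}{KL neighborhood: set-up.}
Let the data be i.i.d., and let the model hold under $P_0$. Suppose that under $P_0$, the standardized vector in Assumption \ref{hyp} equals $n^{-1/2}\sum_i\psi(U_i)+o_P(1)$, with $E\psi=0$ and $E\psi\psi'=\Sigma$, and that Point 2 holds. This covers balancing tests and GMM. Keep the target $\beta_0$ fixed, and let $\mathcal P_n$ contain the contaminated distributions $(1+s/\sqrt n)\,dP_0$, where $Es=0$, $Es^2\le m^2$ and $|s|\le n^{1/4}$. Their KL divergence from $P_0$ is $(Es^2+o(1))/(2n)$. By Le Cam's third lemma, Assumption \ref{hyp} holds with $\mu^n=E[\psi s]$ and $\M=\M_m$. Indeed, $\lambda(E[\psi s])\le Es^2$, and any $\mu\in\M_m$ is approached by truncating and centering $s=\mu'\Sigma^{-1}\psi$.
\end{exi}

\subsection{Main results}

\subsubsection{Uniformly conservative inference}

\begin{thm}\label{thm:KL}
Let $C\in\K_p$, $A\in\K_q$ and $\mu\in\R^{p+q}$, and define
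\[
\lambda_A(\mu):=\lambda(\mu)-2\log\frac{G_A(0)}{G_A(\mu_2)} .
\]
Then $0\le\lambda_A(\mu)\le\lambda(\mu)$ and
\begin{equation}\label{eq:KLpoint}
\CC(\mu)\ \ge\ \min_{\|\nu\|^2\le\lambda_A(\mu)}G_C(\nu).
\end{equation}
Consequently, \eqref{eq:intro1} holds for all $m\ge0$, and \eqref{eq:intro2} holds for all $K,L\in\K_d$.
\end{thm}

In words, any loss of coverage that a violation causes through the pre-test could have been caused, without a pre-test, by a violation that is no larger. The definition of $\lambda_A$ says more: the power of the test is deducted from the size of the violation. Inequality \eqref{eq:intro1} is an equality when $R=0$.

\medskip
The idea of the proof is the following. We multiply the indicator of $C$ by $e^{\xi'z}$, and the conditional density of $Z_1$ by $e^{-\xi'z}$. This does not change the integral of their product, which is CC. A contraction argument gives a $\xi$ for which the two factors are centered at the same point, so that the inequality of \citet{nt} applies. The resulting bound involves the convex conjugate of $-\log G_C$. By symmetry of $C$, that conjugate grows at least quadratically along the line through $\xi$. This reduces the problem to one dimension, and identifies a bias whose effect on UC is at least as bad as that of conditioning.

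\begin{cor}\label{cor:KL}
If Assumption \ref{hyp} holds with $\M=\M_m$, then
\[
\lim_{n\to\infty}\ \inf_{P\in\mathcal P_n}P(\beta_0\in\CR\mid S_n)\ \ge\ \lim_{n\to\infty}\ \inf_{P\in\mathcal P_n}P(\beta_0\in\CR).
\]
The right-hand side equals $1-\alpha$ for the Wald region whose critical value is the $1-\alpha$ quantile of a chi-squared distribution with $p$ degrees of freedom and noncentrality $m^2$.
\end{cor}

With $m=0$, this is the finite-dimensional result of dCDH. With $m>0$, a sensitivity analysis over $\M_m$ needs no correction for pre-testing. For instance, the usual 95\% CI for a scalar has conditional coverage of at least 92.0\% over $\M_{0.5}$ and at least 82.9\% over $\M_1$.

\subsubsection{Necessary and sufficient condition on the neighborhood}

A researcher may prefer another set of violations, for example one that restricts the shape of differential trends. For a subspace $V\subset\R^q$ with orthogonal projector $\Pi_V$, the residual from regressing $Z_1$ on $\Pi_VZ_2$ is $Z_1-R\Pi_VZ_2$. It is the limiting error of the estimator that adjusts $\widehat\beta$ for the corresponding combinations of $\widehat\theta$. Its standardized bias along a unit vector $u\in\R^p$ is
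\[
b_V(u,\mu):=\frac{|u'(\mu_1-R\Pi_V\mu_2)|}{(1-\|\Pi_VR'u\|^2)^{1/2}}.
\]
The unadjusted estimator corresponds to $b_{\{0\}}(u,\mu)=|u'\mu_1|$. Let $\bar b(\mu):=\max_{u,V}b_V(u,\mu)$.

\begin{thm}\label{thm:iff}~
\begin{enumerate}
\item For all $C\in\K_p$, $A\in\K_q$ and $\mu$, we have $\CC(\mu)\ge\min_{\|\nu\|\le\bar b(\mu)}G_C(\nu)$.
\item For a nonempty compact set $\M$, the following are equivalent:
\begin{enumerate}
\item for all $C\in\K_p$, $A\in\K_q$ and $t>0$, $\min_{\mu\in\M}\CC(t\mu)\ge\min_{\mu\in\M}\UC(t\mu)$;
\item for all $u$ and $V$, $\max_{\mu\in\M}b_V(u,\mu)\le\max_{\mu\in\M}|u'\mu_1|$.
\end{enumerate}
\end{enumerate}
\end{thm}

Point 2 reduces a statement about all convex tests and regions to a comparison of linear estimators. The set $\M_m$ satisfies (b) because every linear combination of $(Z_1,Z_2)$ has worst-case standardized bias $m$ over it. When (b) fails, Point 1 provides a remedy: the Wald region of Corollary \ref{cor:KL}, with $m$ replaced by $\max_{\M}\bar b$, is uniformly valid after any test in our class. Finally, only KL neighborhoods work for every estimator.

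\begin{cor}\label{cor:only}
Let $X\sim\N(\delta,\Omega)$ in dimension $d\ge2$, with $\Omega$ positive definite and $\delta$ in a nonempty compact symmetric convex set $\Delta$. Suppose that (a) holds, with $\M$ the image of $\Delta$, whenever $Z_1$ and $Z_2$ are two non-collinear standardized linear combinations of $X$. Then $\Delta=\{\delta:\delta'\Omega^{-1}\delta\le m^2\}$ for some $m\ge0$.
\end{cor}

\section{Results for a given violation}\label{sec:point}

Theorem \ref{thm:KL} compares two worst cases, which are usually attained at different DGPs. We now compare CC and UC at the same DGP.

\subsection{Small violations}

\begin{prop}\label{prop:small}~
\begin{enumerate}
\item For all $C\in\K_p$, $A\in\K_q$ and $\mu$, we have $\CC(\mu)\ge e^{-3\lambda(\mu)^2/8}\,\UC(\mu)$.
\item Let $p=q=1$, let $C$ and $A$ be bounded, and let $\mu_1=\mu_2=\eps$ and $R=-\eps^2$. As $\eps\to0$,
\[
\frac{\CC(\mu)}{\UC(\mu)}=1-\frac{G_C''(0)G_A''(0)}{G_C(0)G_A(0)}\,\frac{\lambda(\mu)^2}{8}+o(\lambda(\mu)^2).
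\]
\end{enumerate}
\end{prop}

The fraction multiplying $\lambda^2/8$ is positive, and it tends to one when both intervals shrink. Thus, there is no neighborhood of the null on which $\CC\ge\UC$ for all $R$. Also, the exponent 2 in Point 1 is optimal, and the best constant lies between $1/8$ and $3/8$. Since the unconditional coverage of a Wald region falls linearly in $\|\mu_1\|^2$ near zero, the loss from pre-testing is of smaller order than the loss from the bias. This agrees qualitatively with the calibration exercise of dCDH.

\subsection{``Global'' result and choice of the test}

Call a pair $(R,\mu)$ a \emph{design}. Given $C$, say that a test is \emph{harmless} in that design if $\CC(t\mu)\ge\UC(t\mu)$ for all $t\ge0$. Say that it is \emph{omnibus} if $A$ is bounded, so that its power tends to one in every direction. Let
\[
\lambda_\beta:=\|\mu_1\|^2,\qquad\lambda_\theta:=\|\mu_2\|^2,\qquad
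\lambda_{\adj}:=(\mu_1-R\mu_2)'(I_p-RR')^{-1}(\mu_1-R\mu_2).
\]
By block inversion, $\lambda=\lambda_{\adj}+\lambda_\theta$. Moreover, $\lambda_{\adj}=\max_ub_{\R^q}(u,\mu)^2$ is the noncentrality of the Wald statistic of the estimator that adjusts for all of $\widehat\theta$. Let $\UC^{\adj}(\mu)$ be the unconditional coverage of its Wald region, at the same nominal level as $C$.

\begin{thm}\label{thm:F}
Let $C$ be a ball of any radius, and let $A\in\K_q$ be bounded.
\begin{enumerate}
\item If $A$ is a ball, then $\CC(\mu)\ge\min\{\UC(\mu),\UC^{\adj}(\mu)\}$ for all $\mu$. In particular, the test is harmless in every design such that
\begin{equation}\label{eq:crit}
\lambda_{\adj}\le\lambda_\beta,\qquad\text{or equivalently}\qquad\lambda\le\lambda_\beta+\lambda_\theta .
\end{equation}
\item Whatever the shape of $A$, if \eqref{eq:crit} fails then $\CC(t\mu)/\UC(t\mu)\to0$ as $t\to\infty$.
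\item If $A$ is not a ball, there is a design satisfying \eqref{eq:crit} in which $\CC(t\mu)/\UC(t\mu)\to0$ as $t\to\infty$.
\end{enumerate}
\end{thm}

Hence an $F$-test is harmless if and only if \eqref{eq:crit} holds, whatever the levels of the test and of the confidence region. If some omnibus test is harmless in a design, so is every $F$-test, and every other omnibus test fails in a design where $F$-tests succeed. Points 2 and 3 are established with large violations, under which the test is rarely passed. They delimit the guarantees that are possible, and do not measure typical losses.

\medskip
The global result of dCDH assumes $p=1$ and $\mu_1=R\mu_2$, that is, $\lambda_{\adj}=0$. Theorem \ref{thm:F} replaces this equality by an inequality that cannot be weakened. Under their equality, the region need not be a Wald region either.

\begin{cor}\label{cor:ball}
If $A$ is a ball and $\mu_1=R\mu_2$, then $\CC(\mu)\ge\UC(\mu)$ for all $C\in\K_p$. Consequently, for every ball $B\subset\R^d$, every $K\in\K_d$ and every $\mu\in\R^d$,
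\[
\gamma_\mu(K\cap B)\ge\gamma_\mu(K)\,\gamma_\mu(B).
\]
\end{cor}

\begin{exi}{balancing tests: application of Theorem \ref{thm:F}.}
Let $p=1$, $\rho^2:=RR'$ and $\mu_1=(1+\omega)R\mu_2$, with $R\mu_2\neq0$. In the arguably exogenous design of dCDH, $\omega$ is the ratio of the bias due to omitted variables to the bias due to the tested covariates. For any number of covariates, the $F$-test is harmless if and only if
\[
|\omega|\le(1-\rho^2)^{1/2}\,|1+\omega|.
\]
For $q=1$ and $\omega\in[0,1]$, dCDH find numerically that $\CC\ge\UC$ when $|\mu_2|\le3.9$, and they conjecture that this holds for all $\mu_2$ and $\rho$. The conjecture is true if $\rho^2\le3/4$. It fails at $\omega=1$ if $\rho^2>3/4$.
\end{exi}

\begin{exi}{DID: application of Theorem \ref{thm:F}.}
With $p=q=1$ and a differential linear trend, $\mu_1=-\kappa\mu_2$, where $\kappa>0$ is the ratio of the standard errors of $\widehat\theta$ and $\widehat\beta$. The test is harmless if and only if $-2\kappa/(1+\kappa^2)\le R\le0$. This fails in the ten studies calibrated by dCDH that have $R>0$. The two studies with $R<0$ are the only ones in which $\CC\ge\UC$ in all three of their calibrations. Theorem \ref{thm:KL}, on the other hand, applies to all twelve.
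\end{exi}

\begin{exi}{sup-$t$ test: remark on Corollary \ref{cor:ball}.}
Let $p=1$, $q=2$ and $A=[-a,a]^2$ with $a\approx2.24$, which is a 5\% sup-$t$ test. Let $\mu_1=0$, $\mu_2=t(\cos\phi,\sin\phi)'$ and $R=\rho(-\sin\phi,\cos\phi)$, with $0<\phi<\pi/2$. The estimator is unbiased and $\mu_1=R\mu_2$, so after an $F$-test the usual 95\% CI has $\CC\ge95\%$ for all $t$. After the sup-$t$ test, $Z_2$ concentrates at $(a,a)$ as $t\to\infty$. Then CC tends to the probability that a $\N(\rho a(\cos\phi-\sin\phi),1-\rho^2)$ variable lies in $[-1.96,1.96]$. This is close to zero when $\phi$ is small and $\rho$ is close to one.
\end{exi}

\section{Concluding remarks}\label{sec:conclu}

The validity of inference after a symmetric convex pre-test does not hinge on the model being exactly right. Any coverage guarantee that holds over a local KL neighborhood survives conditioning. Pre-testing can lower coverage at particular DGPs, but never below what a researcher who allows for violations of that size has already accepted. Our results also give a reason to prefer a joint $F$-test to separate $t$-tests: it keeps coverage above the lower of the rates of the unadjusted and adjusted estimators.

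\medskip
These guarantees have limits. Neighborhoods of other shapes may fail the condition of Theorem \ref{thm:iff}, in which case one should use the larger bias bound given there. We rely on a Gaussian approximation, and on a test chosen before seeing the data, so repeated respecification is not covered. Finally, we have not found the best constant in Proposition \ref{prop:small}. We conjecture that it is $1/8$.

\appendix

\section{Proofs}

We write $\gamma:=\gamma_0$ and let $\varphi$ be its density, in any dimension. We use two published results. First, marginals of log-concave functions are log-concave \citep{prekopa}. Second, $P(K\cap L)\ge P(K)P(L)$ for every centered Gaussian measure $P$ and all symmetric convex sets $K$ and $L$ \citep{royen}. Integrating over level sets, the latter gives $\int fh\,d\gamma\ge\int f\,d\gamma\int h\,d\gamma$ for even log-concave functions $f$ and $h$.

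\subsection{Preliminary lemmas}

The first lemma is due to \citet{nt}; see also Corollary 2 in \citet{courtade}. For completeness, we derive it from Royen's theorem with a version of their self-convolution argument.

\begin{lem}\label{lem:NT}
Let $f,h:\R^d\to[0,\infty)$ be log-concave, with positive and finite $\gamma$-integrals. If $\int zf(z)\,d\gamma(z)=\int zh(z)\,d\gamma(z)=0$, then $\int fh\,d\gamma\ge\int f\,d\gamma\int h\,d\gamma$.
\end{lem}

\paragraph{Proof.} Normalize both integrals to one, and let
\[
Tf(x):=\int f\Big(\frac{x+z}{\sqrt2}\Big)f\Big(\frac{x-z}{\sqrt2}\Big)d\gamma(z).
\]
By Pr\'ekopa's theorem, $Tf$ is log-concave. For each $x$, the integrand is even and log-concave in $z$, so $T(fh)\ge Tf\cdot Th$. By rotation invariance, $\int T(fh)\,d\gamma=(\int fh\,d\gamma)^2$. Iterating,
\[
\Big(\int fh\,d\gamma\Big)^{2^k}\ge\int T^kf\cdot T^kh\,d\gamma .
\]
Now, $(T^kf)\varphi$ is the density of $2^{-k/2}$ times a sum of $2^k$ independent vectors with density $f\varphi$. The latter density is log-concave, hence bounded with a finite nonsingular variance, and it has mean zero. By the local central limit theorem, $T^kf$ converges pointwise to a strictly positive function. The same is true of $T^kh$. By Fatou's lemma, the right-hand side is bounded away from zero for large $k$. This forces $\int fh\,d\gamma\ge1$. \hfill$\square$

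\bigskip
For $K\in\K_d$, let $e_K:=-\log G_K$. This function is smooth and even, and it is convex by Pr\'ekopa's theorem. If $X\sim\gamma_\nu$, differentiating under the integral gives
\begin{equation}\label{eq:grad}
\nabla e_K(\nu)=\nu-E[X\mid X\in K],\qquad 0\preceq\nabla^2e_K(\nu)=I_d-\mathrm{Var}(X\mid X\in K)\preceq I_d .
\end{equation}
In particular, $\nabla e_K$ is 1-Lipschitz and vanishes at zero, so
\begin{equation}\label{eq:quad}
0\le e_K(\nu)-e_K(0)\le\|\nu\|^2/2 .
\end{equation}
For $b,t\ge0$, let
\[
H(b,t):=\max_{0\le r\le t}\,(rb-r^2/2)=\int_0^b\min(s,t)\,ds .
\]
Thus $H(b,t)=b^2/2$ if $t\ge b$, and $H(b,t)=tb-t^2/2$ otherwise.

\begin{lem}\label{lem:dual}
Let $K\in\K_d$ and $\nu,y\in\R^d$. Write $\nabla e_K(\nu)=tu$, with $t\ge0$ and $\|u\|=1$.
\begin{enumerate}
\item $e_K(\nu)-e_K(y)\le t\,u'\nu-t^2/2-H(|u'y|,t)$.
\item There is a subspace $V\subset\R^d$ such that $2[e_K(\nu)-e_K(y)]\le\|\Pi_V\nu\|^2-\|\Pi_Vy\|^2$.
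\item If $K$ is a ball, one can take $V=\{0\}$ or $V=\R^d$ in Point 2.
\end{enumerate}
\end{lem}

\paragraph{Proof.} Let $e^*(\xi):=\sup_w[\xi'w-e_K(w)]$. By \eqref{eq:grad}, $\Lambda(w):=\|w\|^2/2-e_K(w)$ is convex. Therefore
\[
e^*(\xi)-\|\xi\|^2/2=\sup_w\big[\Lambda(\xi+w)-\|w\|^2/2\big]
\]
is convex in $\xi$. It is also even. Hence, for $|r|\le t$,
\[
e^*(ru)-r^2/2\le e^*(tu)-t^2/2=t\,u'\nu-e_K(\nu)-t^2/2,
\]
where the equality holds because $e_K$ is convex and $tu=\nabla e_K(\nu)$. Since $e_K(y)\ge r\,u'y-e^*(ru)$, we obtain
\[
e_K(\nu)-e_K(y)\le t\,u'\nu-t^2/2-(r\,u'y-r^2/2).
\]
Optimizing over $r\in[-t,t]$ gives Point 1.

\medskip
Next, $t\,u'\nu-t^2/2\le H(|u'\nu|,t)$. By Point 1 and the integral formula for $H$,
\[
e_K(\nu)-e_K(y)\le H(|u'\nu|,t)-H(|u'y|,t)\le\tfrac12\max\{0,(u'\nu)^2-(u'y)^2\}.
\]
This is Point 2, with $V=\{0\}$ or $V=\R u$. Finally, if $K$ is a ball, then $e_K(w)=\tilde e(\|w\|)$ for some function $\tilde e$, and \eqref{eq:grad} gives $0\le\tilde e'(r)\le r$. Hence $2[e_K(\nu)-e_K(y)]\le\max\{0,\|\nu\|^2-\|y\|^2\}$, which is Point 3. \hfill$\square$

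\begin{lem}\label{lem:LD}
Let $D\in\K_d$ be bounded, with support function $h_D(\xi):=\max_{x\in D}\xi'x$. Let $X_t\sim\N(t\delta,\Omega)$, with $\Omega$ positive definite. As $t\to\infty$,
\[
\log P(X_t\in D)=-\tfrac{t^2}{2}\,\delta'\Omega^{-1}\delta+t\,h_D(\Omega^{-1}\delta)+o(t).
\]
\end{lem}

\paragraph{Proof.} We have $P(X_t\in D)=e^{-t^2\delta'\Omega^{-1}\delta/2}\,E[e^{t\delta'\Omega^{-1}X_0}\ind{X_0\in D}]$. The logarithm of the expectation, divided by $t$, converges to the essential supremum of $x\mapsto\delta'\Omega^{-1}x$ on $D$. This is its maximum, because $D$ is the closure of its interior. \hfill$\square$

\subsection{The comparison inequality}

Fix $C\in\K_p$, $A\in\K_q$ and $\mu$. For $\xi\in\R^p$ and a unit vector $u\in\R^p$, let
\begin{equation}\label{eq:k}
k(\xi):=\xi'\mu_1+e_A(\mu_2-R'\xi)-e_A(\mu_2),\qquad Q(u):=\sup_{r\ge0}\,[2k(ru)-r^2].
\end{equation}
The function $k$ is convex and $k(0)=0$, so $Q(u)\ge0$. The lower bounds in Theorems \ref{thm:KL} to \ref{thm:F} all follow from the next result.

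\begin{prop}\label{prop:key}
There is a unit vector $u\in\R^p$ such that $\CC(\mu)\ge G_C(y)$ for every $y\in\R^p$ with $(u'y)^2\ge Q(u)$.
\end{prop}

The proof has four steps. We describe the conditional distribution of $Z_1$, find a common center, apply Lemma \ref{lem:NT}, and convert the resulting bound into a bias.

\paragraph{Step 1: the conditional distribution.} Let $W$ have the distribution of $Z_1$ given $Z_2\in A$. Its density is
\[
p_W(w)=\varphi(w-\mu_1)\,P(Z_2\in A\mid Z_1=w)/G_A(\mu_2).
\]
Given $Z_1=w$, the vector $Z_2$ is Gaussian, with a constant variance and a mean that is affine in $w$. By Pr\'ekopa's theorem, $w\mapsto P(Z_2\in A\mid Z_1=w)$ is log-concave. Hence, for every $x$, the function $z\mapsto p_W(x+z)/\varphi(z)$ is log-concave.

\medskip
Tilting $\N(\mu,\Sigma)$ by $e^{-\xi'z_1}$ moves the mean of $Z_2$ to $\mu_2-R'\xi$. This gives the first identity below, and the second follows by differentiating its logarithm:
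\begin{equation}\label{eq:laplace}
E\big[e^{-\xi'W}\big]=e^{\|\xi\|^2/2-k(\xi)},\qquad
\frac{E[We^{-\xi'W}]}{E[e^{-\xi'W}]}=\nabla k(\xi)-\xi .
\end{equation}

\paragraph{Step 2: a common center.} Because $\Sigma$ is positive definite, the operator norm $\|R\|$ is smaller than one. By \eqref{eq:grad}, $\nabla k(\xi)=\mu_1-R\,\nabla e_A(\mu_2-R'\xi)$ is $\|R\|^2$-Lipschitz and $\nabla e_C$ is 1-Lipschitz. Thus $\nabla k\circ\nabla e_C$ is a strict contraction of $\R^p$, and it has a fixed point $\nu$. Let $\xi:=\nabla e_C(\nu)$, so that $\nabla k(\xi)=\nu$, and let $x:=\nu-\xi$.

\paragraph{Step 3: a lower bound on CC.} Define the log-concave functions
\[
f(z):=\ind{x+z\in C}\,e^{\xi'z},\qquad h(z):=\frac{p_W(x+z)}{\varphi(z)}\,e^{-\xi'z}.
\]
Then $\int fh\,d\gamma=P(W\in C)=\CC(\mu)$. Moreover,
\[
f(z)\varphi(z)=e^{\|\xi\|^2/2}\,\ind{x+z\in C}\,\varphi(x+z-\nu).
\]
So $\int f\,d\gamma=e^{\|\xi\|^2/2-e_C(\nu)}$, and by \eqref{eq:grad} the barycenter of $f\varphi$ is $\nu-\nabla e_C(\nu)-x=0$. By \eqref{eq:laplace}, $\int h\,d\gamma=e^{\xi'x+\|\xi\|^2/2-k(\xi)}$, and the barycenter of $h\varphi$ is $\nabla k(\xi)-\xi-x=0$. Lemma \ref{lem:NT} and $x+\xi=\nu$ now yield
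\begin{equation}\label{eq:step3}
\log\CC(\mu)\ge\xi'\nu-e_C(\nu)-k(\xi).
\end{equation}

\paragraph{Step 4: conclusion.} Write $\xi=tu$, with $t\ge0$ and $\|u\|=1$. If $\xi=0$, any $u$ will do. Let $y$ be such that $b:=|u'y|$ satisfies $b^2\ge Q(u)$. By \eqref{eq:step3} and Point 1 of Lemma \ref{lem:dual},
\[
\log\CC(\mu)+e_C(y)\ge t^2/2+H(b,t)-k(tu).
\]
It remains to show that the right-hand side is nonnegative. By definition of $Q(u)$, we have $k(ru)\le(r^2+b^2)/2$ for all $r\ge0$. If $t\ge b$, then $H(b,t)=b^2/2$, and it suffices to take $r=t$. If $t<b$, taking $r=b$ gives $k(bu)\le b^2$. Since $k$ is convex and $k(0)=0$,
\[
k(tu)\le\frac tb\,k(bu)\le tb=t^2/2+H(b,t).
\]
In both cases, $\CC(\mu)\ge G_C(y)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:KL}}

Let $a:=e_A(\mu_2)-e_A(0)$, so that $\lambda_A(\mu)=\lambda(\mu)-2a$. By \eqref{eq:quad}, $0\le2a\le\|\mu_2\|^2\le\lambda(\mu)$, which proves the first claim. By \eqref{eq:quad} again, for all $\xi$,
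\begin{align*}
2k(\xi)-\|\xi\|^2&\le2\xi'\mu_1+\|\mu_2-R'\xi\|^2-2a-\|\xi\|^2\\
&=2\xi'(\mu_1-R\mu_2)-\xi'(I_p-RR')\xi+\lambda_\theta-2a\\
&\le\lambda_{\adj}+\lambda_\theta-2a=\lambda_A(\mu).
\end{align*}
Hence $Q(u)\le\lambda_A(\mu)$ for all $u$. Proposition \ref{prop:key} with $y=\lambda_A(\mu)^{1/2}u$ gives \eqref{eq:KLpoint}.

\medskip
If $\|\nu\|\le m$, the vector $\tilde\mu:=(\nu,R'\nu)$ satisfies $\lambda(\tilde\mu)=\|\nu\|^2\le m^2$ and $\UC(\tilde\mu)=G_C(\nu)$. Thus \eqref{eq:KLpoint} implies \eqref{eq:intro1}.

\medskip
For \eqref{eq:intro2}, let $X\sim\gamma_\mu$ and $N\sim\gamma$ be independent. For $\rho\in(0,1)$, let
\begin{equation}\label{eq:rho}
Z_1:=\rho X+(1-\rho^2)^{1/2}N,\qquad Z_2:=X .
\end{equation}
This pair has $R=\rho I_d$, $\mu_1=R\mu_2$ and $\lambda=\|\mu\|^2$. Apply \eqref{eq:KLpoint} with $C=K$ and $A=L$, and let $\rho\to1$. The left-hand side converges to $\gamma_\mu(K\cap L)/\gamma_\mu(L)$, because the boundary of $K$ has Lebesgue measure zero.

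\subsection{Proof of Corollary \ref{cor:KL}}

Since $T_j$ is convex and $q_j>T_j(0)$, the set $\{T_j=q_j\}$ lies in the boundary of the convex set $\{T_j\le q_j\}$. It has Lebesgue measure zero, and so does the boundary of $C$. Consider a subsequence with $\mu^n(P_n)\to\mu$. By the continuous mapping and portmanteau theorems,
\[
P_n(S_n)\to G_A(\mu_2)>0,\qquad P_n(\beta_0\in\CR\mid S_n)\to\CC(\mu).
\]
Apply this to DGPs that are within $1/n$ of the infimum. By compactness of $\M$, the lower limit of the infimum is at least $\min_{\M}\CC$, which exists because CC is continuous. Applying it to DGPs that approach a minimizer shows that the upper limit is at most $\min_{\M}\CC$. The same argument holds for UC, and the inequality follows from \eqref{eq:intro1}. Finally, for a ball $C$, $G_C(\nu)$ is a noncentral chi-squared probability that decreases with $\|\nu\|$, and $\max_{\M_m}\|\mu_1\|=m$.

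\subsection{Proof of Theorem \ref{thm:iff}}

Fix $u$ and $r\ge0$. Apply Point 2 of Lemma \ref{lem:dual} with $K=A$, $\nu=\mu_2-rR'u$ and $y=\mu_2$. For some subspace $V$,
\begin{align}
2k(ru)-r^2&\le2r\,u'\mu_1-r^2+\|\Pi_V(\mu_2-rR'u)\|^2-\|\Pi_V\mu_2\|^2\notag\\
&=2r\,u'(\mu_1-R\Pi_V\mu_2)-r^2(1-\|\Pi_VR'u\|^2)\notag\\
&\le b_V(u,\mu)^2.\label{eq:bV}
\end{align}
Hence $Q(u)\le\max_Vb_V(u,\mu)^2$. Point 1 follows from Proposition \ref{prop:key} with $y=\bar b(\mu)u$.

\medskip
Suppose that (b) holds. As (b) is invariant to scaling $\M$, it suffices to consider $t=1$. Let $\mu\in\M$, let $u$ be given by Proposition \ref{prop:key}, and let $\tilde\mu$ maximize $|u'\tilde\mu_1|$ over $\M$. By (b) and \eqref{eq:bV}, $(u'\tilde\mu_1)^2\ge Q(u)$. Therefore $\CC(\mu)\ge G_C(\tilde\mu_1)=\UC(\tilde\mu)$, which proves (a).

\medskip
Suppose that (b) fails. Then $b_V(u,\mu)>b_0:=\max_{\tilde\mu\in\M}|u'\tilde\mu_1|$ for some $u$, some $V\ne\{0\}$ and some $\mu\in\M$. Take any $c_1,c_2>0$, and let $C=\{z:|u'z|\le c_1\}$ and $A=\{z:\|\Pi_Vz\|\le c_2\}$. The vector $(u'Z_1,\Pi_VZ_2)$ is nondegenerate in $\R\times V$. By block inversion, its noncentrality is $b_V(u,\mu)^2+\|\Pi_V\mu_2\|^2$. Lemma \ref{lem:LD} then gives
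\[
\log\CC(t\mu)=-\tfrac{t^2}2b_V(u,\mu)^2+O(t),\qquad\log\min_{\tilde\mu\in\M}\UC(t\tilde\mu)=-\tfrac{t^2}2b_0^2+O(t).
\]
Thus (a) fails for large $t$.

\subsection{Proof of Corollary \ref{cor:only}}

After a linear change of variables, $\Omega=I_d$. Let $h_\Delta$ be the support function of $\Delta$. Let $w_1$ and $w$ be unit vectors that are neither collinear nor orthogonal, and let $w_2$ be a unit vector of their span that is orthogonal to $w$. Take $Z_1=w_1'X$ and $Z_2=w_2'X$. The residual of $Z_1$ on $Z_2$ is $(w_1'w)\,w'X$, so (b) gives $h_\Delta(w)\le h_\Delta(w_1)$. Exchanging $w$ and $w_1$ gives equality. By continuity, $h_\Delta$ is constant on the unit sphere. Hence $\Delta$ is a ball, possibly of radius zero.

\subsection{Proof of Proposition \ref{prop:small}}

\paragraph{Point 1.} If $\lambda=0$, this is Royen's theorem, so let $m:=\lambda^{1/2}>0$. After a linear change of variables, we must show that $P(K\cap L)\ge e^{-3\lambda^2/8}P(K)P(L)$ for $K,L\in\K_{p+q}$. Here the coordinates are independent under $P$, with $X_1\sim\N(m,1)$ and the others standard normal. Define $\tilde P$ in the same way, but with $X_1\sim\N(0,e^\lambda)$. The likelihood ratio of $|X_1|$ under $P$ and $\tilde P$ is
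\[
\ell(x)=\cosh(mx)\exp\{-(1-e^{-\lambda})x^2/2\}.
\]
For $D\in\K_{p+q}$, the function $w_D(x):=P(D\mid X_1=x)$ is even and log-concave, hence nonincreasing in $|x|$. Also, $\tilde P(D)=\tilde E[w_D(X_1)]$ and $P(D)=\tilde E[w_D(X_1)\ell(X_1)]$.

\medskip
Because $\tanh(y)/y$ is decreasing on $(0,\infty)$, $\log\ell$ is a concave function of $x^2$. It vanishes at zero and tends to $-\infty$. So there is $x_0\geq0$ such that $\ell\ge1$ on $[0,x_0]$ and $\ell\le1$ on $[x_0,\infty)$. Since $\tilde E[\ell(X_1)]=1$,
\[
P(D)-\tilde P(D)=\tilde E\big[(w_D(X_1)-w_D(x_0))(\ell(X_1)-1)\big]\ge0 .
\]
On the other hand, $P(D)\le\tilde P(D)\sup\ell$. Royen's theorem applies to $\tilde P$, and gives
\[
P(K\cap L)\ge\tilde P(K\cap L)\ge\tilde P(K)\tilde P(L)\ge P(K)P(L)/(\sup\ell)^2 .
\]

It remains to show that $\log\ell\le3\lambda^2/16$. From $\sinh(y)/y\le e^{y^2/6}$, we get
\[
y^2\coth^2y=y^2+y^2/\sinh^2y\ge1+2y^2/3 .
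\]
Let $s:=(1+2y^2/3)^{1/2}$. Then $\tanh y\le y/s$ for $y\ge0$, and integrating gives $\log\cosh y\le\frac32(s-1)$. With $y=mx$ and $\tau:=\lambda/(1-e^{-\lambda})\ge1$,
\[
\log\ell(x)\le\frac32(s-1)-\frac{3}{4\tau}(s^2-1)\le\frac34\,\frac{(\tau-1)^2}{\tau}.
\]
Since $y\coth y\le1+y^2/3$, we have $\tau=\frac\lambda2+\frac\lambda2\coth\frac\lambda2\le1+\frac\lambda2+\frac{\lambda^2}{12}$. As $(\tau-1)^2/\tau$ increases on $[1,\infty)$,
\[
\frac{(\tau-1)^2}\tau\le\frac{\lambda^2}4\,\frac{(1+\lambda/6)^2}{1+\lambda/2+\lambda^2/12}\le\frac{\lambda^2}4 .
\]

\paragraph{Point 2.} By Mehler's formula,
\[
\mathrm{Cov}(\ind{Z_1\in C},\ind{Z_2\in A})=\sum_{j\ge1}\frac{R^j}{j!}\,G_C^{(j)}(\eps)\,G_A^{(j)}(\eps),
\]
and by Bessel's inequality the $j$-th term is at most $|R|^j$ in absolute value. Since $G_C$ and $G_A$ are even and $R=-\eps^2$, the sum equals $-\frac{\eps^4}2G_C''(0)G_A''(0)+O(\eps^6)$. The result follows by dividing by $G_C(\eps)G_A(\eps)$ and using $\lambda=2\eps^2/(1-\eps^2)$.

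\subsection{Proof of Theorem \ref{thm:F}}

\paragraph{Point 1.} By Point 3 of Lemma \ref{lem:dual}, \eqref{eq:bV} holds with $V=\{0\}$ or $V=\R^q$. Hence
\begin{equation}\label{eq:QF}
Q(u)\le\max\{(u'\mu_1)^2,\ b_{\R^q}(u,\mu)^2\}\le\max\{\lambda_\beta,\lambda_{\adj}\}.
\end{equation}
As $C$ is a ball, $G_C(y)=g(\|y\|^2)$ for a decreasing function $g$, with $\UC=g(\lambda_\beta)$ and $\UC^{\adj}=g(\lambda_{\adj})$. By Proposition \ref{prop:key}, $\CC\ge g(\max\{\lambda_\beta,\lambda_{\adj}\})=\min\{\UC,\UC^{\adj}\}$. Under \eqref{eq:crit} the minimum is UC, and \eqref{eq:crit} is preserved when $\mu$ is replaced by $t\mu$.

\paragraph{Point 2.} Let $c$ be the radius of $C$, and let $(\xi_1,\xi_2):=\Sigma^{-1}\mu$. Applying Lemma \ref{lem:LD} to $C\times A$, to $C$ and to $A$,
\begin{equation}\label{eq:expansion}
\log\frac{\CC(t\mu)}{\UC(t\mu)}=-\frac{t^2}2(\lambda-\lambda_\beta-\lambda_\theta)
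+t\big[c(\|\xi_1\|-\|\mu_1\|)+h_A(\xi_2)-h_A(\mu_2)\big]+o(t).
\end{equation}
This tends to $-\infty$ if \eqref{eq:crit} fails.

\paragraph{Point 3.} We construct a design in which the quadratic term of \eqref{eq:expansion} vanishes and the linear term is negative. Since $A$ is not a ball, $q\ge2$ and $h_A(y)/\|y\|$ is not constant.

\medskip
The function $h_A$ is Lipschitz and positively homogeneous. Suppose that $\nabla h_A(y)$ were collinear with $y$ at every point of differentiability. Then $h_A(y)/\|y\|$ would be locally Lipschitz, with zero gradient almost everywhere on the connected set $\R^q\setminus\{0\}$, and so it would be constant. Hence there are orthogonal unit vectors $v$ and $w$ such that $h_A$ is differentiable at $v$ and $w'\nabla h_A(v)>0$.

\medskip
Fix a unit vector $u\in\R^p$. For $s\in(0,1)$, let
\[
r:=(1-s)v+\{2s(1-s)\}^{1/2}w,\qquad R:=ur',\qquad\mu:=(u,v).
\]
Then $\|r\|^2=1-s^2<1$, so $\Sigma$ is positive definite. Using $r'v=1-s$, direct multiplication shows that $\xi_1=u/s$ and $\xi_2=v-r/s$. Therefore
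\[
\lambda=\frac1s+1-\frac{1-s}s=2=\lambda_\beta+\lambda_\theta,
\]
and \eqref{eq:crit} holds with equality. As $s\uparrow1$, the bracket in \eqref{eq:expansion} equals
\[
c(1/s-1)+h_A(v-r/s)-h_A(v)=-\{2(1-s)\}^{1/2}\,w'\nabla h_A(v)+o\big((1-s)^{1/2}\big).
\]
Fix $s$ close enough to one for this to be negative. Then \eqref{eq:expansion} tends to $-\infty$ as $t\to\infty$.

\subsection{Proof of Corollary \ref{cor:ball}}

The first inequality in \eqref{eq:QF} does not depend on $C$. If $\mu_1=R\mu_2$, then $b_{\R^q}(u,\mu)=0$, so $Q(u)\le(u'\mu_1)^2$ for all $u$. Proposition \ref{prop:key} with $y=\mu_1$ gives $\CC(\mu)\ge\UC(\mu)$. For the second claim, apply the first to the pair \eqref{eq:rho} with $C=K$ and $A=B$, and let $\rho\to1$.

\end{document}
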